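# Characterizing the Robust Learnability of Causal Effects via Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification theory decides whether a causal effect is determined by the observational distribution. Jung, Tian and Bareinboim showed that every identifiable effect can be written as a weighted distribution, which turns estimation into a learning problem with a hypothesis class for the weights. We determine which classes make this problem solvable.

Our setting allows any causal graph, any number of variables with countable domains of unbounded size, and any class of weight functions. Treatments and outcomes are finite-valued. The mechanisms of the large-domain variables have bounded density ratios, and the learner must tolerate some positive amount of misspecification and contamination.

We define a *causal shattering dimension* and prove that the effect is learnable if and only if, for every accuracy, this dimension is finite at some tolerance. For a fixed graph, and up to changes of accuracy and tolerance, the sample complexity lies between $d/\log d$ and a polynomial in the dimension $d$. With one large-domain variable it lies between $d/\log d$ and $d$. The results are information-theoretic.

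## 1 Introduction

Causal conclusions from observational data rest on two steps: expressing the target through the observational distribution, and estimating that expression from a sample. The first step has a complete theory. Given a causal graph, an algorithm either returns a formula for $P(\mathbf y|do(\mathbf x))$ or certifies that two models agree on the observations and disagree on the effect [1, 2].

For the second step, Jung, Tian and Bareinboim [3] represented every identifiable effect as a weighted distribution and proposed to learn it by weighted empirical risk minimization (WERM). Their guarantee takes the true weights as an input. When the weights are unknown, some assumption is unavoidable, since even the back-door effect cannot be estimated uniformly over all distributions [4].

Several sufficient assumptions are known. They include accurate nuisance estimates [5], bounded in-degree and small confounded components [6], and propensity classes of finite fat-shattering dimension [7]. A lower bound of order $d/\log d$ is known for back-door adjustment with an unrestricted $d$-valued covariate [8]. Wei, Jha and Page [9] give a general sufficient bound for causal learning, in which only the identification term has a matching general lower bound. We know of no published condition that is necessary and sufficient for arbitrary graphs and arbitrary classes.

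In supervised learning the corresponding question is settled by the VC and fat-shattering dimensions [10, 11]. Hu and Peale [12] showed that certain tasks involving two classes are governed by the sets that both classes shatter. Blais, Ferreira Pinto and Harms [13] derived $d/\log d$ lower bounds for testing from shattering. Our goal is a dimension that plays this role for causal effects. The usual dimensions of the weight class do not.

**Example 1.** Consider the graph $X\leftarrow W_1\to W_2\to Y$ with the additional edge $X\to Y$. Let $X,Y\in\{\pm1\}$, and let $W_1,W_2$ have infinite domains. The observational distribution is
$$\pi(x|w_1)\,k(w_1,w_2)\,g(y|x,w_2)\,P(w_1)P(w_2).$$
Assume $\pi\ge 1/4$ and $1/4\le k\le2$, and leave $\pi$ and $g$ otherwise free. The effect is identifiable. If $k$ is also free, no sample size suffices to learn it.

Now suppose that each row $k(w_1,\cdot)$ lies in a class $\mathcal H$ of finite pseudo-dimension, with $|\mathcal H|\ge2$. The row may depend on $w_1$ arbitrarily, so all three factors still range over classes of infinite pseudo-dimension. Yet the effect is learnable (Section 5). $\square$

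What matters is the information that a rich class can hide. If the class can behave arbitrarily across many values of a variable, that variable acts as though part of it were unobserved. Hiding these parts may destroy identifiability. We prove that, in the setting of Section 2, this is the only obstruction to learning. Our contributions are as follows:

1. We define the causal shattering dimension $d$ and show that it forces order $d/\log d$ samples (Theorem 1).
2. We show that polynomially many samples in $d$ suffice, and linearly many when there is one large-domain variable, as in the experiments of [3] (Theorem 2).
3. We obtain a necessary and sufficient condition for robust learnability that covers every graph and every class (Theorem 3).

Proofs are in the appendix.

## 2 Preliminaries

**Structural Causal Models.** Fix a causal graph $G$ with observed variables $\mathbf V=\mathbf W\cup\mathbf A$.

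- The variables $\mathbf W=\{W_1,\dots,W_n\}$, $n\ge1$, have countable domains, which may vary with the model.
- The remaining variables $\mathbf A$ take values jointly in a fixed finite set $\Sigma$. They include the treatment $\mathbf X$ and the outcome $\mathbf Y$.
- Confounding comes from independent, countably valued latent roots $W_{n+1},\dots,W_r$.

Write $\mu_j$ for the marginal law of $W_j$, and fix $B>1$. A *model* $M$ is a structural causal model compatible with $G$ such that
$$P_M(w_j\mid pa_j)\le B\,\mu_j(w_j)\qquad (j\le n),\tag{1}$$
where $pa_j$ includes the latent parents. The target is $\theta(M)=P_M(\mathbf y|do(\mathbf x))$. We do not assume that it is identifiable.

**Notations.** The constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on $(G,|\Sigma|,B)$. We write $\|g\|_1=\sum_a\mathbb E|g(w,a)|$, where the coordinates $w_j\sim\mu_j$ are independent. TV denotes total variation distance.

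**Definition 1 (Weight function).** The weight function of $M$ is
$$f_M(w,a)=\frac{P_M(w_1,\dots,w_n,a)}{\prod_{j\le n}\mu_j(w_j)}\in[0,B^n].$$

Thus $P_M$ is a weighted version of a product measure. For $n=1$ we have $f_M(w,a)=P_M(a|w)$, which determines all propensity scores and outcome regressions given $W_1$.

**Causal Effect Learning.** Each $W_j$, $j\le n$, is recorded as an element of a countable set $\mathcal Z_j$, such as the finite bit strings. The learner knows a class $\mathcal F$ of functions $\mathcal Z_1\times\dots\times\mathcal Z_n\times\Sigma\to[0,B^n]$. No structure is imposed on $\mathcal F$.

**Definition 2 (Robust learnability).** An *$\eta$-instance* consists of a model $M$, recording maps $\rho=(\rho_j)_{j\le n}$ into the sets $\mathcal Z_j$, a function $f\in\mathcal F$, and a data distribution $P$, such that
$$\|f_M-f\circ\rho\|_1\le\eta,\qquad \mathrm{TV}\big(P,\ \mathrm{law}_M(\rho(\mathbf W),\mathbf A)\big)\le\eta .$$
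Let $m(\epsilon,\eta)$ be the least $m$ for which some randomized estimator, given $m$ samples from $P$, is within $\epsilon$ of $\theta(M)$ with probability at least $2/3$ on every $\eta$-instance. The effect is *robustly learnable* if for every $\epsilon>0$ there is an $\eta>0$ with $m(\epsilon,\eta)<\infty$.

The tolerance $\eta$ may be arbitrarily small. We do not characterize learning at $\eta=0$.

## 3 Representing Obstructions to Learning as Shattered Grids

A *grid of side $d$* is a family of records $z_{j,i}\in\mathcal Z_j$, for $j\le n$ and $i\in[d]$. Repetitions are allowed.

**Definition 3 (Causal shattering dimension).** The class $\mathcal F$ *$(\epsilon,\eta)$-shatters* the grid if there are models $M^0,M^1$ and $[0,B^n]$-valued functions $\Phi^0,\Phi^1$ with the following properties. In both models $W_j=(I_j,H_j)$ for $j\le n$, with $I_j$ uniform on $[d]$, and $\|f_{M^b}-\Phi^b\|_1\le\eta$. Moreover:

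1. $|\theta(M^0)-\theta(M^1)|\ge\epsilon$.
2. The two laws of $(I_1,\dots,I_n,\mathbf A)$ are within $\eta$ in TV.
3. For each $b$, and **every** choice of values $h_{j,i}$ in the support of $H_j$ given $I_j=i$, some $f\in\mathcal F$ satisfies
$$\big|f(z_{1,i_1},\dots,z_{n,i_n},a)-\Phi^b\big((i_1,h_{1,i_1}),\dots,(i_n,h_{n,i_n}),a\big)\big|\le\eta$$
for all $i_1,\dots,i_n,a$.

We call these objects a *witness*. The dimension $\mathrm{cdim}(\epsilon,\eta)$ is the supremum of the sides of shattered grids, or $0$ if there are none.

Conditions 1 and 2 say that the effect is nearly unidentifiable once the parts $H_j$ are hidden. They do not involve $\mathcal F$. Condition 3 says that $\mathcal F$ can assign hidden parts to the grid points in every possible way. It does not involve $G$.

For concreteness, take Example 1 with $k$ free and $B=2$. Let $H_1,H_2$ be uniform signs, and let $I_1,I_2$ be independent of everything else.

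- In $M^0$, set $k=1+h_1h_2/2$, $\pi=(1+xh_1/2)/2$ and $g=(1+yh_2/2)/2$.
- In $M^1$, set $k=1$, $\pi=1/2$ and $g=(1+xy/8)/2$.

Both models give $P(x,y)=(1+xy/8)/4$, while $P(Y=1|do(X=1))$ equals $1/2$ and $9/16$ respectively. Every grid of distinct records is shattered, so $\mathrm{cdim}(1/16,\eta)=\infty$ for all $\eta$.

**Theorem 1 (Shattering prevents learning).** *Let $0<\eta\le c\epsilon$ and $\epsilon\le1$. If $\mathcal F$ $(\epsilon,\eta)$-shatters a grid of side $d\ge C\eta^{-C}$, then*
$$m(\epsilon/3,\,C\eta)\ \ge\ c\,\eta^3\,d/\log d .$$

## 4 Learning Causal Effects from Classes of Finite Dimension

### 4.1 Learning Guarantee

The main result is the converse: whenever learning is hard, there is a large witness.

**Theorem 2 (Learning guarantee).** *Let $0<\eta\le c\epsilon$ and $\epsilon\le1$, and suppose that $d_*=\mathrm{cdim}(\epsilon,\eta)$ is finite.*

*(a) In general, $m(4\epsilon,\,c\eta^C)\le\big(C(d_*+1)/\eta\big)^C$.*

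*(b) If $n=1$, then $m(4\epsilon,\,c\eta^C)\le C\eta^{-C}(d_*+1)$.*

Both $m$ and $\mathrm{cdim}$ are nondecreasing in $\eta$, so Theorems 1 and 2 give the following.

**Theorem 3 (Soundness and completeness).** *In the setting of Section 2, for every graph $G$ and every class $\mathcal F$, the effect is robustly learnable if and only if for every $\epsilon>0$ there is an $\eta>0$ with $\mathrm{cdim}(\epsilon,\eta)<\infty$.*

### 4.2 Learning Algorithm

By minimax duality, it suffices to succeed on average under each finitely supported prior on instances. For such a prior we use the following rule, with sizes specified in the appendix.

> **Algorithm 1.**
> 1. For each $j\le n$, collect a pool of records of $W_j$, using a fresh sample for each record.
> 2. Collect a random number of training pairs. Each pair contains one sample from $P$ and one from the product of the record marginals.
> 3. Draw an instance from the posterior given these data, and return its effect rounded to a multiple of $\epsilon$.

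Suppose that two posterior draws disagree on the effect. We reveal a small part of each draw. The remaining uncertainty about its weights on a test grid is then generated, approximately, by independent hidden values attached to the grid points. This yields two causal models. The revealed part says little about future samples, so the two models nearly agree once the hidden values are removed. A counting lemma then finds a subgrid on which every hidden assignment is realized.

The tools have well-known origins. Lemma A.3 is a finite, conditional form of the Aldous–Hoover representation [14]; exchangeability also underlies high-arity PAC learning [15]. Its proof uses the entropy argument known as pinning [16]. Lemma A.4 is a weighted form of Pajor's lemma [17]. The lower bound uses Poisson moment matching [18, 8].

## 5 Examples

The first example is the regime targeted by WERM, where the effect is identifiable and the weight class is small.

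**Proposition 1.** *Suppose that the identification algorithm of [1] succeeds, that $\mathcal F$ has pseudo-dimension $p$, and that $f\ge\alpha>0$ for all $f\in\mathcal F$. Then $\mathrm{cdim}(\epsilon,\eta)\le p/\eta$ whenever $\eta\le c_\alpha\epsilon$, where $c_\alpha>0$ also depends on $\alpha$.*

The second lies outside that regime.

**Proposition 2.** *In Example 1, let $\mathcal F$ consist of the products $\pi kg$ in which every row of $k$ belongs to a class $\mathcal H$ of pseudo-dimension $p$. Then $\mathrm{cdim}(\epsilon,\eta)\le p/\eta$ whenever $\eta\le c\epsilon$.*

In both cases Theorem 2 gives a sample complexity polynomial in $p$ and $1/\epsilon$.

## 6 Conclusion

Under the bounded-mechanism condition (1), a causal effect fails to be robustly learnable exactly when the weight class can hide, on arbitrarily large grids, information that identification needs. The sample complexity is polynomially related to the size of the largest such grid, and determined up to a logarithm when there is one large-domain variable.

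The estimator is not claimed to be computationally efficient. The best exponent for several large-domain variables, the sharp dependence on $\epsilon$, and the removal of (1) remain open.

---

# Appendix

## A Background Results

### A.1 Approximate models

We call the indices $j\le r$ *axes*. A *pre-model* consists of distributions $\mu_1,\dots,\mu_r$ on countable sets and a factor $k_V$ for each observed $V$. The factor depends only on the values of $V$ and its parents. It lies in $[0,B]$ for $V\in\mathbf W$ and in $[0,1]$ for $V\in\mathbf A$.

Let $\mathbb E_e$ denote averaging over the axes in $e$. The weight function and effect of a pre-model are
$$f=\mathbb E_{\{n+1,\dots,r\}}\prod_Vk_V,\qquad \theta=\mathbb E_{[r]}\sum_{a\text{ agreeing with }(\mathbf x,\mathbf y)}\ \prod_{V\notin\mathbf X}k_V .$$
Let $N_V$ be the average of $k_V$ over its own coordinate if $V\in\mathbf W$, and the sum if $V\in\mathbf A$. The *defect* is
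$$\Delta=\sum_V\|N_V-1\|_1+\sum_{j\le n}\Big\|\mathbb E_{[r]\setminus j}\sum_a\prod_Vk_V-1\Big\|_1 .$$
Models correspond to pre-models of defect zero, through $k_{W_j}=P(w_j|pa_j)/\mu_j(w_j)$ and $k_V=P(v|pa_V)$ for $V\in\mathbf A$.

For a $[0,B^n]$-valued function $\Phi$ and $\vartheta\in[0,1]$, put
$$\mathrm{err}=\Delta+\|f-\Phi\|_1+|\theta-\vartheta| .$$
This quantity is always $O(1)$.

**Lemma A.1 (Sampling).** *Replace the $\mu_j$ by independent random probability measures $\hat\mu_j$ with $\mathbb E\hat\mu_j=\mu_j$ and $\mathrm{Var}\,\hat\mu_j(g)\le\sigma^2\|g\|_\infty^2$ for all $g$. The expected new value of $\mathrm{err}$ differs from the old value by $O(\sigma)$.*

*Proof.* The quantity $\mathrm{err}$ is a sum of $O(1)$ terms $\|\mathbb E_eg\|_{L^1(\mu)}$ with $g=O(1)$. By independence, the expectation of the corresponding new term is $\int\mathbb E|\hat{\mathbb E}_eg|\,d\mu$. Fix the coordinates outside $e$, and change $\hat\mu_j$ back to $\mu_j$ for one $j\in e$ at a time. Each change costs at most $\sigma\|g\|_\infty$ in expected absolute value. $\square$

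**Lemma A.2 (Repair).** *Every pre-model of defect $\Delta$ has a model with the same $\mu_j$ whose factors differ from its own by $O(\Delta^c)$ in $\|\cdot\|_1$. Hence $f$ and $\theta$ change by $O(\Delta^c)$.*

*Proof.* Repair the factors in topological order. Let $\delta\ge\Delta$ bound the changes made so far. For $V\in\mathbf A$, normalize $k_V$, using the uniform law where it vanishes identically. This costs $O(\delta)$.

For $V=W_j$, let $\nu$ be the law of its parents under the repaired factors. It has density at most $B^n$ with respect to the product of the $\mu$'s and counting measure. View $k_V$ as a matrix whose rows are parent values, weighted by $\nu$, and whose columns are values $w_j$, weighted by $\mu_j$.

The row averages are within $\delta$ of $1$ in $\|\cdot\|_1$. The column averages are within $O(\delta)$ of $1$. To see the latter, start from $\mathbb E_{[r]\setminus j}\sum_a\prod k$, integrate out the later variables in reverse order, and substitute the repaired earlier factors. Each step costs $O(\delta)$, and the result is the column average.

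The rows and columns whose average is off by more than $\sqrt\delta$ therefore have measure $O(\sqrt\delta)$. For rows this holds under both $\nu$ and the product measure. Set all their entries to $1$. Now every row and column average is $1+O(\sqrt\delta)$.

Subtract from each entry the excess over $1$ of its row average and of its column average, and add back the excess of the overall average. All row and column averages become exactly $1$, and the entries leave $[0,B]$ by at most $O(\sqrt\delta)$. Since $B>1$, mixing with the constant $1$, with weight $O(\sqrt\delta)$, restores the range.

The result is a mechanism satisfying (1), under which $W_j$ has marginal $\mu_j$. The total change is $O(\sqrt\delta)$. Iterating over the variables proves the lemma. $\square$

### A.2 Decoupling a random array

Consider a random array of symbols indexed by $[L]^r$, over an alphabet of size $N$, together with side information $S$. Assume that the conditional entropy of any set of entries, given $S$ and any other set of entries, is unchanged by permuting the indices on each axis.

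Take integers with $\Lambda_{\ell-1}\ge2\Lambda_\ell$ and $\Lambda_r=1$, and let $L=2\Lambda_0+2d$. For $0\le\ell<r$, draw $t_\ell$ independently and uniformly from $\{\Lambda_\ell,\dots,2\Lambda_\ell-1\}$. On axis $j$, let $J_j^\ell$ be the first $t_\ell$ indices and let $T_j$ be the last $d$.

For $e\subseteq[r]$ and $i\in\prod_{j\in e}T_j$, the *block* $\xi_{e,i}$ is the subarray on
$$\{i\}\times\prod_{j\notin e}J_j^{|e|}.$$
Its *parents* are the blocks $\xi_{e',\,i|_{e'}}$ with $e'\subsetneq e$. Given $(S,t,\xi_\emptyset)$, the *network law* generates the other blocks in order of increasing $|e|$. Each is drawn with fresh randomness from its true conditional law given $S$, $t$ and its parents.

**Lemma A.3 (Decoupling).** *The expected KL divergence from the true conditional law of the blocks to the network law is at most*
$$\sum_{\ell=1}^r\binom r\ell d^\ell\,(2\Lambda_\ell)^{r-\ell}\,\log N\cdot\frac{\ell d}{\Lambda_{\ell-1}} .\tag{2}$$

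*Proof.* For fixed $t$, the chain rule writes the expected divergence as the sum over blocks of
$$\mathsf H(\xi_{e,i}\mid S,\text{parents})-\mathsf H(\xi_{e,i}\mid S,\text{all earlier blocks}).$$
Fix a block with $|e|=\ell$, and fix its own size parameter $t_\ell$ if $\ell<r$. Write the first entropy as $\varphi(t_0,\dots,t_{\ell-1})$. It lies between $0$ and $(2\Lambda_\ell)^{r-\ell}\log N$.

Enlarge each $J_j^{\ell'}$ with $\ell'<\ell$ by adding $T_j$, with $i_j$ replaced by an unused index when $j\in e$. We claim that the enlarged parents contain every earlier block $\xi_{e'',i''}$.

Put $e'=\{j\in e\cap e'':i''_j=i_j\}$. Since $|e''|\le\ell$ and $(e'',i'')\ne(e,i)$, we have $e'\subsetneq e$. A cell of the earlier block agrees with $i$ on $e'$. On $e''\setminus e'$ its coordinates are among the added indices. Elsewhere they lie in $J_j^{|e''|}\subseteq J_j^{|e'|}$. So the cell belongs to the enlarged parent indexed by $e'$.

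By symmetry, the second entropy is therefore at least $\varphi(t_0+d,\dots,t_{\ell-1}+d)$. This shift changes the law of $(t_0,\dots,t_{\ell-1})$ by at most $\ell d/\Lambda_{\ell-1}$ in TV. Averaging over $t$ and summing over blocks gives (2). $\square$

### A.3 From measure to shattering

**Lemma A.4.** *Let $\nu=\bigotimes_i\nu_i$ be a finite product of distributions on finite sets, and suppose that each set $S_i=\{s:\nu_i(s)\ge\delta\}$ is nonempty. Say that $\mathcal A$ shatters a set $U$ of coordinates if every element of $\prod_{i\in U}S_i$ extends to an element of $\mathcal A$. If $U$ contains each coordinate independently with probability $\delta$, then $\mathcal A$ shatters $U$ with probability at least $\nu(\mathcal A)$.*

*Proof.* Use induction on the number of coordinates. The case of none is immediate.

Condition on the part $U'$ of $U$ before the last coordinate. Let $E$ be the set of last-coordinate values whose slice of $\mathcal A$ shatters $U'$. If $E\supseteq S_{\rm last}$, then $U$ is surely shattered. If $E$ is nonempty but misses an element of $S_{\rm last}$, then $U$ is shattered with probability at least $1-\delta\ge\nu_{\rm last}(E)$.

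In every case the conditional probability is at least $\nu_{\rm last}(E)$. Average over $U'$ and apply the induction hypothesis to each slice. $\square$

## B Proofs

### B.1 Proof of Theorem 1

**Step 1: Equalizing the means.** Fix a witness and write $f^b=f_{M^b}$. Let $\bar f^b(i,a)$ be the average of $f^b$ over hidden values drawn independently from the laws of $H_j$ given $I_j=i_j$. Then $\bar f^b(i,a)=d^nP_{M^b}(I=i,\mathbf A=a)$, so $\|\bar f^0-\bar f^1\|_1\le2\eta$. Define
$$\bar\psi=\max(\bar f^0,\bar f^1)+\eta,\qquad\psi^b=f^b+\bar\psi-\bar f^b,$$
$$\psi(i,h^0,h^1,a)=\frac{\psi^0(i,h^0,a)\,\psi^1(i,h^1,a)}{\bar\psi(i,a)} .$$
We have $0\le\psi=O(1/\eta)$. Averaging $\psi$ over $h^{1-b}$ gives $\psi^b$.

**Step 2: Random masses.** Let $\tau=\eta^2$ and $R=\lceil2\log_2d\rceil$. Put $\lambda_0=1$ and $\lambda_q=q^2/\tau$ for $1\le q\le R$. Let $\omega_q$ be the Lagrange coefficients for extrapolating from these nodes to $0$. Then
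$$\sum_q\omega_q\lambda_q^{\,s}=0\qquad(1\le s\le R).\tag{3}$$
The product formula for these coefficients gives
$$\omega_0=\prod_{q=1}^R\Big(1-\frac\tau{q^2}\Big)^{-1}\ge1,\qquad|\omega_q|=\frac{\tau}{q^2-\tau}\cdot\frac{2(R!)^2}{(R-q)!(R+q)!}\le\frac{4\tau}{q^2}\quad(q\ge1).$$

In *world $b$*, each grid point $(j,i)$ independently receives:

- hidden values $h^0,h^1$, drawn independently from the laws of $H_j$ given $I_j=i$ in the two models;
- a mass $\lambda_q$, with probability proportional to $|\omega_q|/\lambda_q$;
- a *type*, equal to $b$ if $\omega_q>0$ and to $1-b$ otherwise.

A point of type $\beta$ retains only $h^\beta$. Call a point *exceptional* if $q\ge1$. The normalizing constant of the probabilities is at least $1$, so the expected exceptional mass per point is at most $\sum_{q\ge1}|\omega_q|\le7\tau$.

Let $\iota(i,a)$ be the product of the masses of the $n$ points of cell $i$, multiplied by $\psi$ averaged over the hidden values not retained. Let $P$ be the distribution proportional to $\iota$, with indices replaced by their records.

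**Step 3: These are valid instances.** Restrict $M^b$ to the points $(i,h^b_{j,i})$, with the uniform measure on each observed axis. Leave the latent axes unchanged. The result is a pre-model whose weight function $f^b_h$ is the restriction of $f^b$.

By Lemma A.1, its expected defect and the expected change in its effect are $O(d^{-1/2})$. Repair it to a model $M_h$ by Lemma A.2.

On cells with no exceptional point, $\iota-f^b_h=\bar\psi-\bar f^b$, and this function has norm $O(\eta)$. The other cells contribute $O(\tau/\eta)=O(\eta)$ to $\mathbb E\|\iota-f_h^b\|_1$. Also, the restriction of $\Phi^b$ is at expected distance at most $\eta$ from $f^b_h$, and is matched by some $f\in\mathcal F$ by Condition 3.

Since $d\ge C\eta^{-C}$, Markov's inequality shows that the following hold together with probability at least $0.95$:

- $M_h$ and $P$ form a $C\eta$-instance, with $\rho_j(i)=z_{j,i}$;
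- $|\theta(M_h)-\theta(M^b)|\le\eta$;
- $\|\iota\|_1\ge1/2$.

**Step 4: The worlds are indistinguishable.** Observe a Poisson process on cells $(i,a)$ with intensity $m'\iota/d^n$, where $m'=c\eta^3d/R$. Pass from world $0$ to world $1$ by changing the rule for types one axis at a time.

Condition on everything on the other axes. Except with probability $1/(100n)$, each of them has total mass $O(d)$. The points of the current axis then generate independent processes.

A point of mass $\lambda$ has intensity vector $\lambda v$, where $|v|_1=O(m'/(\eta d))$. The vector $v$ depends only on the point's type and retained hidden value. Its mean is the same for both types, since in either case the mean averages $\psi$ over both hidden values of the point.

The probability that the point generates a given ordered list $x_1,\dots,x_l$ of cells is
$$\mathbb E\Big[e^{-\lambda|v|_1}\frac{\lambda^l}{l!}\prod_{s\le l}v(x_s)\Big]=\sum_{t\ge0}\frac{(-1)^t}{l!\,t!}\,\mathbb E\Big[\lambda^{l+t}|v|_1^t\prod_{s\le l}v(x_s)\Big].$$
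Consider the term of degree $u=l+t$. Its difference between the two rules is proportional to $\sum_q\omega_q\lambda_q^{u-1}$, multiplied by the difference between the two types in a degree-$u$ moment of $v$. The second factor vanishes for $u\le1$. The first vanishes for $2\le u\le R+1$, by (3).

Our choice of $m'$ gives $2\lambda|v|_1\le R/(2e)$. The TV distance for one point is therefore at most
$$\sum_{u\ge R+2}\frac{(R/2e)^u}{u!}\le2^{-R}\le d^{-2}.$$
Summing over points and axes, the two worlds are within $0.01+n/d$ in TV.

Suppose that $m(\epsilon/3,C\eta)\le m'/4$. On the event of Step 3, the process contains at least $m'/4$ observations with probability at least $0.99$. After shuffling, these are independent samples from $P$. Since $\epsilon/3+\eta<\epsilon/2$, the estimator identifies $b$ with probability above $0.6$ in each world. This requires TV distance at least $0.2$, a contradiction. $\square$

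### B.2 Proof of Theorem 2(a)

Let $\kappa=c\eta^C$ and $K=\lceil\kappa^{-2}\rceil$. Put $d'=d_*+K$ and $d=2Kd'$.

**Step 1: Reduction to a prior.** Restrict outputs to multiples of $\epsilon$ in $[0,1]$. The sample space is countable, so randomized estimators form a compact convex set in the product topology. The failure probability on each instance is affine and continuous.

By the minimax theorem for finite sets of instances, followed by compactness, it suffices to achieve average failure probability at most $1/3$ under every finitely supported prior on $\kappa$-instances. Fix such a prior.

Let $D$ be the data collected by Algorithm 1, including its random size parameters. Let $\theta^0,\theta^1$ be the effects of two independent posterior draws given $D$. This pair has the same law as the true effect together with the effect drawn by the algorithm. It is therefore enough to prove
$$\Pr(|\theta^0-\theta^1|>3\epsilon)\le1/3.\tag{4}$$

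**Step 2: The array.** Given the instance, draw $L$ independent points on each of the $r$ axes. A point on a latent axis is a value $w\sim\mu_j$. A point on an observed axis is a pair $(w,z)$, where $w\sim\mu_j$, the record $z$ has the marginal law $P_j$, and $z=\rho_j(w)$ with probability at least $1-\kappa$. The learner's pool consists of the records $z$ alone.

The symbol of a cell lists the values $f(z,a)$ and $k_V(w,a)$ for all $a$ and $V$, rounded down to multiples of $\kappa$. Thus $\log N=O(\log(1/\kappa))$.

Choose $\Lambda_{r-1},\dots,\Lambda_0$ successively so that (2) is at most $\kappa^2$. This is possible with $\Lambda_0\le(Cd/\kappa)^C$. Let $\vartheta$ be the effect rounded down to a multiple of $\kappa$, and put $\Xi=(\xi_\emptyset,\vartheta)$. Given the sizes, $\Xi$ has entropy at most
$$H_0=(2\Lambda_0)^r\log N+\log(1+1/\kappa).$$
The number of training pairs is uniform on $\{0,\dots,\Gamma-1\}$, where $\Gamma=\lceil H_0/\kappa^2\rceil$. The algorithm uses at most $nL+(n+1)\Gamma$ samples, which is within the stated bound.

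**Step 3: Revealing $\Xi$ barely changes the mean weights.** Let $x$ be the tuple of records at a cell of $T_1\times\dots\times T_n$. We claim that
$$\mathbb E\sum_a\big|\mathbb E[f(x,a)|D,\Xi]-\mathbb E[f(x,a)|D]\big|=O(\kappa).\tag{5}$$

Let $D^-$ be $D$ without $x$, and let $P^\times=\bigotimes_{j\le n}P_j$. Given the instance, $x$ has law $P^\times$ and is independent of $(D^-,\Xi)$.

By the chain rule, the mutual information between $\Xi$ and one further training pair, given $D^-$, is at most $H_0/\Gamma\le\kappa^2$. Pinsker's inequality gives
$$\mathbb E\,\big\|\mathbb E[Q|D^-,\Xi]-\mathbb E[Q|D^-]\big\|_{\ell^1}=O(\kappa)\tag{6}$$
for $Q=P$ and for $Q=P^\times$. Definition 2 implies $\|P-fP^\times\|_{\ell^1}=O(\kappa)$, so (6) also holds for $Q=fP^\times$.

By Bayes' rule, $\mathbb E[f(x,a)|D]$ is the value at $(x,a)$ of
$$g=\frac{\mathbb E[fP^\times|D^-]}{\mathbb E[P^\times|D^-]}\le B^n .$$
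The same formula holds with $\Xi$ added to the conditioning. Hence the left side of (5) equals
$$\mathbb E\,\big\|\mathbb E[fP^\times|D^-,\Xi]-g\,\mathbb E[P^\times|D^-,\Xi]\big\|_{\ell^1}.$$
Removing $\Xi$ from both terms makes this zero, and costs $O(\kappa)$ by (6). This proves (5).

**Step 4: A pre-model with hidden parts.** The *table* of the test grid $T_1\times\dots\times T_r$ consists of the rounded values of the factors $k_V$ and of $f$ on that grid. With uniform measures on the axes, it is a pre-model together with a function $\Phi$, namely the rounded $f$. By Lemma A.1 and Definition 2, its expected $\mathrm{err}$, with target $\vartheta$, is $O(\kappa)$.

Each entry of the table can be read from one block. For $k_V$, use the block indexed by the axes on which $k_V$ depends. For $\Phi$, use the block indexed by the observed axes. In each case read the entry from the first cell of the block.

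Apply Lemma A.3, with side information consisting of the pool records, the training pairs and $\vartheta$. Its symmetry assumption holds because the points on each axis are i.i.d. given the instance, and permuting them only reorders the records. By Pinsker's inequality, the posterior law of the table given $(D,\Xi)$ is at expected TV distance $O(\kappa)$ from its network law.

At a further cost of $\kappa$ in TV, generate each block from its parents and an independent uniform element of a large finite cyclic group. Write the element for block $(e,i)$ as a sum of independent uniform shares, one held by each point $(j,i_j)$ with $j\in e$. Let the hidden value $h_{j,i}$ of a point be the list of its shares.

The hidden values are independent. By induction on $|e|$, each block is a function of the hidden values of its own points. We therefore obtain factors $k_V$ and a function $\Phi$ on axes whose elements are pairs $(i,h)$, with uniform measures. Each $k_V$ depends only on the coordinates allowed by $G$. Call this pre-model $\mathcal N$. It is determined by $(D,\Xi)$.

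Drawing one hidden value per index is a sampling of $\mathcal N$ with $\sigma=d^{-1/2}$. It produces a table whose law is at expected TV distance $O(\kappa)$ from the posterior law. This has three consequences.

- **(i)** By Lemma A.1, $\mathbb E\,\mathrm{err}(\mathcal N)=O(\kappa)$.
- **(ii)** By (5), the average of $\Phi$ over hidden values is within $O(\kappa)$ of $\mathbb E[f(x,a)|D]$, in expectation at every cell.
- **(iii)** Let $\mathcal A$ be the set of hidden assignments on the observed axes for which the resulting $\Phi$-table is the rounding of a member of $\mathcal F$ on the recorded grid. Every posterior table has this form. So the expected measure of $\mathcal A$ is $1-O(\kappa)$.

**Step 5: A common shattered subgrid.** Draw the instance and $\Xi$ twice, independently given $D$. This gives pre-models $\mathcal N^0,\mathcal N^1$ over the same recorded grid.

For each $b$ and each observed point, draw a list of $K$ independent hidden values. Independently, select each observed point with probability $1/K$, using the same selection for both $b$.

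The expected fraction of choices from the lists that lie in $\mathcal A^b$ equals the measure of $\mathcal A^b$. Apply Lemma A.4 with the uniform law on list positions and $\delta=1/K$. By (iii), with probability $1-O(\kappa)$, every choice from the lists at the selected points extends to an element of $\mathcal A^b$, for both $b$.

On each observed axis, order the points at random with the selected points first, and let $U_j$ be the first $d'$. Then $U_j$ is a uniform $d'$-subset. The expected number of selected points on the axis is $2d'$. So, by Chebyshev's inequality, $U_j$ consists of selected points except with probability $2/d'$.

Restrict $\mathcal N^b$ to the sets $U_j\times[K]$, leaving the latent axes unchanged. Lemma A.1 applies with $\sigma^2=2/d'$, so (i) persists. Replacing averages over hidden values by averages over lists costs $O(K^{-1/2})$ in expectation, so (ii) persists too.

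By Markov's inequality, with probability at least $2/3$ the following hold together:

- the shattering statement above holds on the sets $U_j$;
- both restricted pre-models have $\mathrm{err}=O(\kappa)$;
- the hidden-value averages of $\Phi^0$ and $\Phi^1$ differ by $O(\kappa)$ in $\|\cdot\|_1$.

On this event, repair both pre-models by Lemma A.2. All errors become $O(\kappa^c)$, which is at most $\eta$ by the choice of $\kappa$. The resulting models satisfy every requirement of Definition 3 except possibly Condition 1, and their effects are within $\eta\le\epsilon$ of $\theta^0$ and $\theta^1$.

If $|\theta^0-\theta^1|>3\epsilon$, they would form a witness of side $d'>d_*$, which is impossible. This proves (4). $\square$

### B.3 Proof of Theorem 2(b)

Use Steps 1–3 of Section B.2, but sample only the single observed axis, and let a symbol be the rounded vector $f(z,\cdot)$. Take an alphabet of size $N=O(\kappa^{-|\Sigma|})$, and put
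$$\delta=\kappa/N,\qquad\beta=\delta^4/200,\qquad d=\lceil C\delta^{-5}(d_*+1)\rceil,\qquad\Lambda_0=\lceil d\log N/\beta\rceil .$$
The sample size is now at most $C\kappa^{-C}(d_*+1)$. We again prove (4).

**Step 1: A nearly independent posterior.** Let $\nu_i$ be the posterior law of the symbol at test point $i$, given $(D,\Xi)$. Let $\mathrm{KL}$ be the divergence from the joint posterior to $\bigotimes_i\nu_i$. Lemma A.3 with one axis gives $\mathbb E\,\mathrm{KL}\le\beta d$.

Let $\zeta$ be the law of the symbol of a fresh point in the instance. The empirical law of the test symbols is within $\sqrt{N/d}$ of $\zeta$ in expected TV.

It is also within $\sqrt{(\beta d+N\log2)/(2d)}$ of $\frac1d\sum_i\nu_i$ in expected TV. This follows from the Donsker–Varadhan inequality and Hoeffding's lemma, applied to the maximum over the $2^N$ sets of symbols. Both distances are $O(\kappa)$.

Take two posterior draws. By (5) and Markov's inequality, the following hold together with probability at least $2/3$:

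- $\mathrm{KL}^0+\mathrm{KL}^1\le20\beta d$;
- $\frac1d\sum_i\nu_i^b$ is within $O(\kappa)$ of $\zeta^b$, for both $b$;
- the mean vectors of $\nu_i^0$ and $\nu_i^1$ differ by $O(\kappa)$ on average over $i$.

Fix such an outcome.

**Step 2: A common shattered set.** The support of the $b$-th joint posterior has measure at least $e^{-\mathrm{KL}^b}$ under $\bigotimes_i\nu_i^b$. Select a set $U$ of test points at rate $\delta$.

Being shattered is a decreasing event in $U$, and decreasing events are positively correlated (Harris's inequality). By Lemma A.4, both supports shatter $U$ with probability at least $e^{-20\beta d}=e^{-\delta^4d/10}$.

For any $u\in[0,1]^d$, Hoeffding's inequality gives
$$\Pr\Big(\Big|\sum_{i\in U}u_i-\delta\sum_iu_i\Big|>\delta^2d/2\Big)\le2e^{-\delta^4d/2}.$$
Apply this to $2N+2$ vectors: the all-ones vector, the vectors $(\nu_i^b(s))_i$, and the rescaled distances between the two mean vectors. By the choice of $d$, the total failure probability is less than $e^{-\delta^4d/10}$.

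Hence some $U$ is shattered by both supports, has size at least $\delta d/2>d_*$, and changes each of these averages by $O(\delta)$.

**Step 3: The witness.** Let $\tilde\nu_i^b$ be $\nu_i^b$ conditioned on the symbols of mass at least $\delta$. This changes it by at most $N\delta=\kappa$ in TV.

Draw $I$ uniformly from $U$, and draw $s$ from $\tilde\nu_I^b$. The law of $s$ is within $O(\kappa)$ of $\zeta^b$. We can therefore couple $(I,s)$ with a fresh point $(w,z)$ of instance $b$ so that $s$ is its symbol except with probability $O(\kappa)$.

In that instance's model, replace $W_1=w$ by $(I,H)$ with $H=(s,w)$. Generate $(I,s)$ from $w$ and fresh noise according to the coupling, and let all children read only $w$. This preserves the graph, condition (1), the weight function and the effect. Set $\Phi^b=s$.

Then $\|f_{M^b}-\Phi^b\|_1=O(\kappa)$. Condition 2 follows because the mean vectors agree up to $O(\kappa)$ on average over $U$. Condition 3 follows because $U$ is shattered. Since $|U|>d_*$, Condition 1 must fail. Thus $|\theta^0-\theta^1|<\epsilon$ on this event, which proves (4). $\square$

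### B.4 Proof of Proposition 1

Suppose that a witness has side $d\ge p/\eta$. Partition $[d]^n$ into cyclic diagonals, each consisting of $d$ cells that share no grid point. Hidden values can be chosen separately at the cells of a diagonal.

For fixed $a$, the function $\Phi^b$ can therefore vary by more than $2\eta$ with the hidden values on at most $p$ cells of each diagonal. Otherwise $\mathcal F$ would pseudo-shatter more than $p$ points.

It follows that $f_{M^b}$ is within $O(\eta)$ of its average over hidden values. By Condition 2, both weight functions are within $O(\eta)$ of one function $g(i,a)\ge\alpha/2$, namely the hidden-value average of $\Phi^0$.

The identification algorithm obtains the effect from the weight function through finitely many marginalizations, products and quotients of C-factor densities. In every model these densities are $O(1)$. They satisfy the algorithm's identities with denominators cleared; for models that are not positive, this follows by continuity.

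Run the same operations on $g$. The resulting functions are bounded above and away from zero, with bounds depending on $\alpha$. By induction, each true density is within $O_\alpha(\eta)$ of its counterpart in $\|\cdot\|_1$. At a quotient step with $qv=u$, use
$$|q-u'/v'|\le\big(|q|\,|v'-v|+|u-u'|\big)/v' .$$
Hence $|\theta(M^0)-\theta(M^1)|=O_\alpha(\eta)<\epsilon$, a contradiction. $\square$

### B.5 Proof of Proposition 2

Suppose that a witness has side $d\ge p/\eta$. Summing a member of $\mathcal F$ over $(x,y)$ gives its factor $k$. For fixed $w_1$, the function $\sum_a\Phi^b(w_1,(i_2,h_2),a)$ can therefore vary by more than $8\eta$ with $h_2$ for at most $p$ indices $i_2$.

So the law of $(W_1,I_2,H_2)$ is within $O(\eta)$ of $P^b(w_1,i_2)P^b(h_2|i_2)$, where $P^b=P_{M^b}$.

In this graph $X$ is generated from $W_1$, and $Y$ from $(X,W_2)$. The law of $(I_2,X,Y)$ is thus within $O(\eta)$ of $P^b(i_2,x)\,\bar g^b(y|x,i_2)$, where
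$$\bar g^b(y|x,i_2)=\sum_{h_2}P^b(h_2|i_2)\,P^b(y|x,i_2,h_2).$$
Moreover, $\theta(M^b)$ is the average of $\bar g^b(y|x,i_2)$ over $i_2$.

Since $\pi k\ge1/16$, the function $d\,P^0(i_2,x)$ is within $O(\eta)$, on average over $i_2$, of a function bounded below by $1/16$. Condition 2 now shows that $\bar g^0$ and $\bar g^1$ differ by $O(\eta)$ on average. Hence $|\theta(M^0)-\theta(M^1)|=O(\eta)<\epsilon$, a contradiction. $\square$
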